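# Inference for Partial Coherence without Sparsity: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lag-window estimator with truncation lag $M$ has effective sample size $n/M$. When the dimension $p$ exceeds this number, inference for partial coherences is usually based on sparsity. We determine the dimension at which a structural assumption actually becomes necessary. We consider stationary processes whose spectral density has eigenvalues bounded above and below and whose autocovariance norms have tail sums of order $k^{-\beta}$. We also assume summable cumulants up to order eight and mixing at lags of order $n/\log^2 n$. For every $\beta>0$, a partial coherence at an interior frequency can be estimated at the fixed-dimensional rate $n^{-\beta/(2\beta+1)}$, uniformly over this class, if and only if
$$p=O\big(n/(\log n)^{1+1/\beta}\big).$$
In this range an explicit estimator has, after undersmoothing, the classical normal limit. For Gaussian processes the same threshold governs simultaneous estimation of all partial coherences, and we obtain graphs with vanishing familywise error. The estimator is a Neumann series of sample autocovariances whose lags are restricted to a hyperbolic cross.

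## 1 Introduction

The partial coherence of two components of a multivariate time series measures their linear association at one frequency after all other components have been filtered out. It is a normalized entry of the inverse spectral density matrix, and its zeros define the graphical model of Dahlhaus (2000). In fixed dimension one inverts a lag-window estimator with truncation lag $M$. This gives a normal limit at rate $\sqrt{n/M}$ (Brillinger, 2001).

This approach meets an obstacle when the dimension $p$ reaches $n/M$, since the smoothed periodogram is then inconsistent in operator norm (Deitmar, 2024). High-dimensional methods therefore impose structure, most often sparsity (Fiecas et al., 2019; Zhang and Wu, 2021; Wang et al., 2026). Krampe and Paparoditis (2022) recover the classical limit by de-biasing and use it to test edges. They need the columns of the inverse spectral density to have $\ell_1$ norm $O((n/M)^{3/8})$, together with a pilot estimator that is accurate in that norm. Deb et al. (2026) de-bias the complex graphical lasso, and Hellstern et al. (2026) treat differences between two networks.

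This paper asks how large $p$ can be if no such structure is available. Suppose that the eigenvalues of the spectral density are bounded above and below, and that $\sum_{|h|\ge k}\|\Gamma(h)\|=O(k^{-\beta})$. Under the cumulant and mixing conditions of Section 5, the answer is
$$p_*=\frac{n}{(\log n)^{1+1/\beta}}.$$

- If $p=O(p_*)$, the fixed-dimensional minimax rate $r_n=n^{-\beta/(2\beta+1)}$ is attainable. After undersmoothing, so is the limit law of Krampe and Paparoditis (2022). The graph may be complete, and $p$ may exceed $n/M$ by a power of $n$.
- If $p/p_*$ is unbounded, no estimator attains $r_n$ uniformly, even over the Gaussian processes in the class.
- All partial coherences can be estimated simultaneously at rate $(\log n/n)^{\beta/(2\beta+1)}$, uniformly over those Gaussian processes, exactly when $p=O(p_*)$. The upper bound extends to non-Gaussian processes when $p\le n^{1-\epsilon}$, given more moments and mixing at shorter lags.

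The idea is to expand the inverse spectral density in products $\Gamma(h_1)\cdots\Gamma(h_k)$. Truncating every lag at $M$ leaves about $M^k$ products, and this is the source of the barrier at $n/M$. But the size of a product is governed by $|h_1\cdots h_k|$, so we truncate this quantity instead. The logarithm in $p_*$ counts the ways of splitting $M$ into two dyadic factors. Our lower bound hides a confounder at each of order $\log n$ such splittings.

Several ingredients are known. Removing bias by multilinear statistics of independent samples is the method of higher-order influence functions (Robins et al., 2008). Robins et al. (2017) combine it with a hyperbolic truncation, a device that goes back to Smolyak (1963). Kong and Valiant (2018) estimate functionals of an inverse covariance matrix through polynomials. Our lower bound compares two mixtures, as in Robins et al. (2009).

Non-sparse inference for partial correlations, regression coefficients and covariance functionals is studied by Kuchibhotla et al. (2020), Koltchinskii (2021), Chang et al. (2023) and Lin et al. (2026). The new points here are that the effective sample size does not limit the dimension, and the exact location of the true limit. We do not determine the order of the minimax risk above $p_*$.

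Section 2 constructs the estimator, Section 3 treats tests and their limits, and Section 4 gives the tuning rules. Section 5 contains the assumptions, the limit theory and the threshold theorem. All proofs are in the appendices.

**Convention.** We write $|x|$ for the Euclidean norm, $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms, and $B^H$ for the conjugate transpose. For a random vector, $\|Y\|_q=(E|Y|^q)^{1/q}$. The process, its dimension and the indices under study may change with $n$. Positive constants $c,C$ do not depend on these and may change from line to line.

## 2 Estimation of Partial Coherence

Let $\{X_t\}$ be a strictly stationary, mean-zero process in $\mathbb R^p$, observed at $t=1,\dots,n$. Put
$$\Gamma(h)=EX_{t+h}X_t^\top,\qquad f(\omega)=\sum_h\Gamma(h)e^{-ih\omega},\qquad \Theta=f^{-1},\qquad \rho_{uv}=-\frac{\Theta_{uv}}{\sqrt{\Theta_{uu}\Theta_{vv}}}.$$
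We omit the usual factor $1/(2\pi)$, which does not affect $\rho_{uv}$, and we often suppress $\omega$. Let $A>1$ be a known constant with $A^{-1}I\preceq f\preceq AI$, and set $L=\lceil 2A^2\log n\rceil$.

### 2.1 Blocks and levels

Choose a power of two $N\ge L$ and integers $1\le M_0\le M\le g$. Put $\ell=\lfloor n/N\rfloor-2g$ and define the blocks
$$I_b=(b-1)(\ell+2g)+\{1,\dots,\ell\},\qquad b=1,\dots,N.$$
For $0\le h\le M$ let
$$\hat\Gamma_b(h)=\frac1\ell\sum_{t\in I_b}X_{t+h}X_t^\top,\qquad \hat\Gamma_b(-h)=\hat\Gamma_b(h)^\top .$$
These estimators are unbiased. They use only the *stretch* formed by $I_b$ and the next $g$ times, and different stretches are more than $g$ apart. For a kernel $K$ supported on $[-1,1]$, put $C_K=\int K^2$ and
$$w(h)=K(h/M)e^{-ih\omega},\qquad \hat f_M=\frac1N\sum_{b}\sum_{|h|\le M}w(h)\hat\Gamma_b(h),\qquad f_M=E\hat f_M .$$

Let $J=\lceil\log_2(M/M_0)\rceil$. Divide the lags $|h|\le M$ into the levels
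$$H_0=\{|h|\le M_0\},\qquad H_j=\{2^{j-1}M_0<|h|\le\min(2^jM_0,M)\},\quad 1\le j\le J,$$
and set
$$\hat D_{b,j}=1\{j=0\}I-A^{-1}\sum_{h\in H_j}w(h)\hat\Gamma_b(h),\qquad D_j=E\hat D_{b,j}.$$
Since $\sum_jD_j=I-f_M/A$, for large $M_0$ we have
$$f_M^{-1}=A^{-1}\sum_{k\ge0}\ \sum_{0\le j_1,\dots,j_k\le J}D_{j_1}\cdots D_{j_k}.\tag{1}$$

### 2.2 The estimator

We keep the terms of (1) with $k\le L$ and $j_1+\dots+j_k\le J$, and estimate their factors from different parts of the sample.

For each $k$, let $k'$ be the smallest power of two with $k'\ge k$. Split the $N$ blocks into $k'$ equal groups, indexed modulo $k'$. Let $\bar D^{(k)}_{s,j}$ be the average of $\hat D_{b,j}$ over group $s$. Define $T_0=I$ and
$$T_k=\frac1{k'}\sum_{s=1}^{k'}\ \sum_{j_1+\dots+j_k\le J}\bar D^{(k)}_{s+1,j_1}\cdots\bar D^{(k)}_{s+k,j_k},\qquad \tilde\Theta=A^{-1}\sum_{k=0}^LT_k .\tag{2}$$
Finally, put
$$\hat\Theta=\frac{\tilde\Theta+\tilde\Theta^H}2,\qquad \hat\rho_{uv}=-\frac{\hat\Theta_{uv}}{\sqrt{\hat\Theta_{uu}\hat\Theta_{vv}}},$$
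with $\hat\rho_{uv}=0$ if either diagonal entry is not positive. Because of the average over $s$, the splitting does not inflate the limiting variance.

## 3 Testing

This section refers to Assumptions 1–4 of Section 5, which concern the autocovariances, cumulants, mixing and kernel. The base lag $M_0$ is chosen as in Section 4.

### 3.1 Testing a Single Hypothesis

Fix $\omega\in(0,\pi)$, $\rho_0\in[0,1)$ and $\alpha\in(0,1)$. Reject the hypothesis $|\rho_{uv}(\omega)|\le\rho_0$ if
$$|\hat\rho_{uv}(\omega)|>\rho_0+\sqrt{C_K(M/n)\log(1/\alpha)} .$$

**Theorem 1.** *Let Assumptions 1–4 hold, $p=O(p_*)$ and $M^{2\beta+1}/n\to\infty$. The test has asymptotic level at most $\alpha$, with equality when $\rho_0=0$. Its power tends to one if $\sqrt{n/M}\,(|\rho_{uv}(\omega)|-\rho_0)\to\infty$.*

### 3.2 Testing Multiple Hypotheses

Let $\mathcal Q$ be a set of at most $m$ triples $(u,v,\omega)$, with $u\ne v$ and $\omega$ in a fixed compact subset of $(0,\pi)$. Assume $m\to\infty$ and $m\le n^3$.

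**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that, for some $\epsilon>0$, either*

*(G) the process is Gaussian, $p=O(p_*)$ and $M\le n^{1-\epsilon}$; or*

*(NG) $p\le n^{1-\epsilon}$, $N\ge n^\epsilon$, and $q$ in Assumption 2 exceeds a constant depending only on $\epsilon$ and $\beta$.*

*Put $\tau=M^{2\beta+1}(\log m)/n$. If $\tau$ is bounded away from zero, then*
$$\max_{\mathcal Q}|\hat\rho_{uv}(\omega)-\rho_{uv}(\omega)|=O_P\big(\sqrt{M(\log m)/n}\big).$$
*If $\tau\to\infty$, then for each $\gamma>0$ this maximum is at most*
$$t_n=\sqrt{(1+\gamma)C_KM(\log m)/n}$$
*with probability tending to one.*

When $\tau\to\infty$, join $u$ and $v$ if $|\hat\rho_{uv}(\omega)|>\rho_0+t_n$ at some tested frequency. With probability tending to one, the resulting graph contains no pair whose partial coherence has modulus at most $\rho_0$ at all tested frequencies. It also contains every pair for which the modulus exceeds $\rho_0+2t_n$ at one of them.

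### 3.3 Limits of Testing

Let $\mathcal P_n$ be the class of $p$-dimensional processes that satisfy Assumption 1, Assumption 2 with $q=4$, and
$$\mu(\lfloor n/\log^2n\rfloor)\le(\log n)^{-2}.$$
Here $\mu$ is the coefficient of absolute regularity, defined in Section 5. Put
$$\Lambda=\frac{\min(p,n)}{p_*},\qquad s_n(\lambda)=\Big(\frac{\lambda(1+\Lambda)}n\Big)^{\beta/(2\beta+1)}.$$

**Theorem 3.** *Fix $\beta>0$, $A>1$, $\omega\in(0,\pi)$ and $\alpha\in(0,1)$. There is $c>0$ such that the following hold for large $n$.*

*(a) Let $p\ge2$. For every test of $\rho_{12}\equiv0$ against $|\rho_{12}(\omega)|\ge c\,s_n(1)$, the two maximal error probabilities over the Gaussian members of $\mathcal P_n$ sum to at least $1-\alpha$.*

*(b) Let $p\ge\sqrt n$, and let $\hat E$ be any data-dependent set of pairs. For some Gaussian member of $\mathcal P_n$, with probability at least $1-\alpha$, the set $\hat E$ contains a pair with $\rho_{uv}\equiv0$ or misses a pair with $|\rho_{uv}(\omega)|\ge c\,s_n(\log n)$.*

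## 4 Implementation Issues

Put $\lambda=1$ for a single parameter and $\lambda=\log m$ for simultaneous inference. Let $\tau=\lambda M^{2\beta+1}/n$.

*Step 1.* Choose $K$, $M$, $N$ and $g$. For the class $\mathcal P_n$, take $g=\lfloor n/\log^2n\rfloor$ and let $N$ be the smallest power of two with $N\ge L$.

*Step 2.* Choose $M_0$ by one of three rules.

- (R1) If $p=O(p_*)$ and $\tau\to\infty$, take $M_0=\lceil(L/\eta_n)^{1/\beta}\rceil$ with $\eta_n=\min(\log\log\tau,\sqrt L)$.
- (R2) If $p=O(p_*)$ and $\tau$ is only bounded below, take $M_0=\lceil c_1L^{1/\beta}\rceil$. The small constant $c_1$ depends on the bound for $p/p_*$ and on the constants in the assumptions.
- (R3) In case (NG) of Theorem 2 and in Theorem 5(c), take $M_0=\lceil\min(M,\sqrt{n/(pL)})\rceil$.

*Step 3.* Evaluate (2) from right to left, storing one partial sum for each remaining level budget $0,\dots,J$. Given the group averages, one column of $\tilde\Theta$ costs $O(p^2\log^5n)$ operations.

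## 5 Asymptotic Considerations

**Assumption 1.** For fixed $\beta>0$ and $A>1$, we have $A^{-1}I\preceq f(\omega)\preceq AI$ for all $\omega$, and $\sum_{|h|\ge k}\|\Gamma(h)\|\le Ak^{-\beta}$ for all $k\ge1$.

**Assumption 2.** For an even integer $q\ge4$, the process has $2q$ moments and, for $3\le k\le2q$,
$$\sum_{h_2,\dots,h_k}\ \sup_{|x_1|=\dots=|x_k|=1}\big|\operatorname{cum}(x_1^\top X_0,x_2^\top X_{h_2},\dots,x_k^\top X_{h_k})\big|\le A .$$

This holds for Gaussian processes. With a suitable $A$, it also holds for linear processes with summable coefficient norms whose i.i.d. innovation vectors have bounded $2q$-th moments in every direction. The coordinates of the innovations need not be independent.

Let $\mu(g)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$ and the product of their laws.

**Assumption 3.** $Ng/n\to0$ and $N\mu(g)\to0$.

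Let $P^*$ be the law under which the $N$ stretches are independent, each with its original distribution. By induction over the stretches, the true law is within $N\mu(g)$ of $P^*$ in total variation. This is our only use of mixing.

For Gaussian processes satisfying Assumption 1 with $\beta>1$, inequality (8) below and Pinsker's inequality give
$$\mu(g)^2\le Cp\sum_{h\ge g}h\|\Gamma(h)\|^2\le Cpg^{1-2\beta}.$$
If $p\le n$, all such processes therefore belong to $\mathcal P_n$ for large $n$.

**Assumption 4.** The kernel $K$ is even, vanishes outside $[-1,1]$, is Lipschitz on $[-1,1]$, and satisfies $|1-K(x)|\le C|x|^{\beta'}$ for some $\beta'>\beta$.

The uniform kernel satisfies this for every $\beta$. All our upper bounds follow from one expansion, which involves
$$\delta=\frac{L(p+q)M_0}{n},\qquad \eta=LM_0^{-\beta}.$$

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, and let $Ng\le n/8$. There are constants $c,C$ such that, if $M_0\ge C$ and $\delta\le c$, then*
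$$\hat\Theta=f_M^{-1}-\Theta(\hat f_M-f_M)\Theta+R,$$
*where under $P^*$, for all $\omega$ and all unit vectors $x,y\in\mathbb C^p$,*
$$\|x^HRy\|_q\le C\sqrt q\,\big(\sqrt\delta+M_0^{-\beta}\big)\sqrt{M/n}+C\eta e^{C\eta}M^{-\beta}.$$
*The constants depend only on $A,\beta,K,q$. For Gaussian processes with $qLM\le n$, they do not depend on $q$.*

The dimension enters only through $\delta$, which does not involve $M$. One can keep $\delta$ small and $\eta$ bounded at the same time precisely when $p=O(p_*)$.

Identify $\mathbb C$ with $\mathbb R^2$. With $z=(\operatorname{Re}\rho_{uv},\operatorname{Im}\rho_{uv})^\top$, put
$$V=\tfrac12C_K(1-|\rho_{uv}|^2)(I_2-zz^\top).$$
This is the limiting covariance in Krampe and Paparoditis (2022). It is uniformly nonsingular, because $1-|\rho_{uv}|^2\ge A^{-4}$.

**Theorem 5.** *Let Assumptions 1–4 hold, let $u\ne v$, and fix $\omega\in(0,\pi)$.*

*(a) If $p=O(p_*)$ and $M\asymp n^{1/(2\beta+1)}$, then $\hat\rho_{uv}-\rho_{uv}=O_P(r_n)$.*

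*(b) If $p=O(p_*)$ and $M^{2\beta+1}/n\to\infty$, then*
$$\sqrt{n/M}\;V^{-1/2}(\hat\rho_{uv}-\rho_{uv})\xrightarrow{d}\mathcal N(0,I_2).\tag{3}$$

*(c) The limit (3) also holds if $p=o(n/\log n)$ and $M\ge n^a$ for a fixed $a>1/(2\beta+1)$.*

Combining the upper and lower bounds gives the main result.

**Theorem 6.** *Fix $\beta>0$, $A>1$, $\omega\in(0,\pi)$ and a kernel satisfying Assumption 4. For any sequence $p=p_n\ge2$, the following are equivalent.*

*(i) $p=O\big(n/(\log n)^{1+1/\beta}\big)$.*

*(ii) Some estimator of $\rho_{12}(\omega)$ has error $O_P(r_n)$ uniformly over $\mathcal P_n$.*

*(iii) For every sequence $M\le n/\log^2n$ with $M^{2\beta+1}/n\to\infty$, some estimator of $\rho_{12}(\omega)$ satisfies (3) along every sequence of processes in $\mathcal P_n$.*

*(iv) Some estimator of $(\rho_{uv}(\omega))_{u\ne v}$ has maximal entrywise error $O_P\big((\log n/n)^{\beta/(2\beta+1)}\big)$ uniformly over the Gaussian members of $\mathcal P_n$.*

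## Appendix A. Auxiliary Results

We work under $P^*$ and Assumptions 1, 2 and 4, with $Ng\le n/8$. Then $N\ell\ge n/2$, $\ell\ge M$, $J\le L$ and $M\le2^JM_0<2M$. Put $\theta=1-A^{-2}/2$, so that $\theta\ge1/2$ and $\theta^L\le1/n$.

### A.1 Error bounds for the levels

**Lemma 1.** *We have $\|f_M-f\|\le CM^{-\beta}$, and $\|D_j\|\le C(2^jM_0)^{-\beta}$ for $j\ge1$. If $M_0\ge C$, then $\sum_j\|D_j\|\le\theta$ and $\|f_M^{-1}-\Theta\|\le CM^{-\beta}$.*

*Proof.* Summing over dyadic ranges of lags gives
$$\sum_h|1-K(h/M)|\,\|\Gamma(h)\|\le C\sum_{1\le2^i\le M}(2^i/M)^{\beta'}2^{-i\beta}+AM^{-\beta}\le CM^{-\beta}.$$
The bound on $D_j$ follows directly from Assumption 1. Moreover,
$$\|D_0\|\le\|I-f/A\|+CM_0^{-\beta}\le1-A^{-2}+CM_0^{-\beta}.$$
Hence $\sum_j\|D_j\|\le\theta$ for $M_0\ge C$. The series (1) then converges absolutely and $\|f_M^{-1}\|\le C$, which gives the last claim. ∎

**Lemma 2.** *Let $\Xi_j$ be the average of $\hat D_{b,j}-D_j$ over a set of $\nu$ blocks. For deterministic $v_0,\dots,v_J\in\mathbb C^p$, put*
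$$Y=\sum_j\Xi_jv_j,\qquad \sigma^2=\frac{M_0}{\nu\ell}\sum_j2^j|v_j|^2 .$$
*Then, for every unit vector $x$,*
$$\|x^HY\|_q^2\le Cq\,\sigma^2,\qquad\|Y\|_q^2\le C(p+q)\,\sigma^2 .$$
*For Gaussian processes with $qM\le4\nu\ell$, the constant does not depend on $q$.*

*Proof.* Write $Y=\sum_{t,s}(X_tX_s^\top-EX_tX_s^\top)a_{ts}$. Here $a_{ts}=-(A\nu\ell)^{-1}w(t-s)v_j$ if $t-s\in H_j$ and $\min(t,s)$ lies in one of the chosen blocks, and $a_{ts}=0$ otherwise. Each lag $|h|\le M$ occurs in $\nu\ell$ such pairs, with a common norm $a_h$. Thus
$$S^2:=\sum_{t,s}|a_{ts}|^2=\nu\ell\sum_ha_h^2\le C\sigma^2 .$$

*General case.* Expand $E|x^HY|^q$ by the moment–cumulant formula. It is a sum over partitions of $2q$ positions, which come in $q$ pairs $(t,s)$. The process has mean zero and each pair is centered, so only partitions in which every cell meets at least two pairs contribute.

Under $P^*$ a cumulant is either zero or equal to its original value. It is therefore bounded by the norms of the vectors involved times a summable function of the lags within its cell.

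Fix these lags, leaving one free time index per cell. What remains is a sum of products of $q$ factors $|a_{ts}|$, and each free index occurs in at least two factors. Sum out the indices one at a time, using
$$\sum_t\prod_eF_e(t)\le\prod_e\Big(\sum_tF_e(t)^2\Big)^{1/2},$$
which holds for two or more nonnegative factors. The result is at most $S^q$. Summing over lags and partitions gives $\|x^HY\|_q\le CS$. Minkowski's inequality then gives $\|Y\|_q^2\le\sum_u\|Y_u\|_q^2\le CpS^2$.

*Gaussian case.* Let $\mathcal B(X,X')=\sum_{t,s}X_t(X_s')^\top a_{ts}$, where $X'$ is an independent copy of $X$. With $X^\pm=(X\pm X')/\sqrt2$,
$$\mathcal B(X,X)-\mathcal B(X',X')=\mathcal B(X^+,X^-)+\mathcal B(X^-,X^+).$$
By Jensen's inequality we may thus replace $Y$, at the cost of a factor 2, by $\sum_tX_t\psi_t$, where $\psi_t=\sum_s(X_s')^\top a_{ts}$.

The covariance operator of $(X_t)$ has norm at most $A$. Conditionally on $X'$, the two norms in the lemma are therefore at most $C\sqrt q\,|\psi|$ and $C\sqrt{p+q}\,|\psi|$.

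The vector $\psi$ is Gaussian, with $E|\psi|^2\le AS^2$. By Schur's test, its variance in any unit direction is at most
$$A\Big(\sum_ha_h\Big)^2\le A(2M+1)S^2/(\nu\ell).$$
Gaussian concentration gives $\|\psi\|_q^2\le CS^2\{1+qM/(\nu\ell)\}\le CS^2$. ∎

**Lemma 3.** *Let $1\le r\le k\le L$, and let $\Xi^{(1)},\dots,\Xi^{(r)}$ be the centered averages of distinct groups used in $T_k$. Let $B_0,\dots,B_r$ be deterministic matrices of norm at most one. For unit vectors $x,y$ and $0\le J'\le J$,*
$$\Big\|\sum_{j_1+\dots+j_r\le J'}x^HB_0\Xi^{(1)}_{j_1}B_1\cdots\Xi^{(r)}_{j_r}B_ry\Big\|_q^2\le Cq\,\frac{kM}n\,\frac{(Ck\delta)^{r-1}}{(r-1)!}.$$
*For Gaussian processes with $qLM\le n$, the constant does not depend on $q$.*

*Proof.* Each group has $\nu\ell\ge n/(4k)$. For $0\le a\le J'$ define
$$Y_a^{(r+1)}=B_ry,\qquad Y^{(i)}_a=B_{i-1}\sum_{j=0}^a\Xi_j^{(i)}Y^{(i+1)}_{a-j}.$$
The sum in the lemma is $x^HY^{(1)}_{J'}$. The vectors $Y^{(i+1)}_a$ are independent of $\Xi^{(i)}$. Apply Lemma 2 conditionally on them, and then Minkowski's inequality in $L^{q/2}$:
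$$\|Y_a^{(i)}\|_q^2\le C(p+q)\frac{kM_0}n\sum_{j=0}^a2^j\|Y_{a-j}^{(i+1)}\|_q^2 .$$
For $i=1$ use the scalar bound, which has $q$ in place of $p+q$. Iterating, the squared norm in the lemma is at most
$$Cq\,\frac{kM_0}n\Big(\frac{Ck(p+q)M_0}n\Big)^{r-1}\sum_{a=0}^J2^a\binom{a+r-1}{r-1}.$$
The last sum is at most $2^{J+1}(2L)^{r-1}/(r-1)!$, and $2^JM_0<2M$. ∎

### A.2 Covariance of the linear term

Put $x_u=\Theta e_u/\sqrt{\Theta_{uu}}$, where $e_u$ is the $u$th coordinate vector. Define
$$\xi_{uv}=x_u^H(\hat f_M-f_M)x_v,\qquad \zeta=\xi_{uv}+\tfrac12\rho_{uv}(\xi_{uu}+\xi_{vv}).$$

**Lemma 4.** *If $M\to\infty$ and $Ng/n\to0$, then $(n/M)\operatorname{Cov}(\zeta)-V\to0$. The convergence is uniform in $u\ne v$ and in $\omega$ in compact subsets of $(0,\pi)$.*

*Proof.* Let $\Delta$ be the centered lag-window estimator of the first block, and let $x,y,x',y'$ be bounded vectors. Then $E(x^H\Delta y)(x'^H\Delta y')$ equals $\ell^{-2}$ times the sum of
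$$w(t-s)w(t'-s')\Big\{x^H\Gamma(t-s')y'\;x'^H\Gamma(t'-s)y+x^H\Gamma(t-t')\bar x'\;y^\top\Gamma(s-s')y'+\operatorname{cum}\Big\}$$
over indices with $\min(t,s),\min(t',s')\in I_1$. Here $\operatorname{cum}$ is the joint cumulant of the four projections. It contributes $O(1/\ell)$.

In the first term, fix $h=t-s'$ and $h'=t'-s$. The weights then sum to $\ell M\{C_K+o(1)\}e^{-i(h+h')\omega}$. In the second term, fix $t-t'$ and $s-s'$. The weights now contain the factor $e^{-2i(t-s)\omega}$, so they sum to $o(\ell M)$ by summation by parts.

Both sums of weights are bounded by $C\ell M$, and $\sum_h\|\Gamma(h)\|$ has uniformly small tails. Hence
$$E(x^H\Delta y)(x'^H\Delta y')=(M/\ell)\{C_K(x^Hfy')(x'^Hfy)+o(1)\}.$$
Averaging over blocks replaces $\ell$ by $N\ell\sim n$. Write $\rho=\rho_{uv}$. Since $x_u^Hfx_u=1$, $x_u^Hfx_v=-\rho$ and $\bar\xi_{uv}=\xi_{vu}$, we obtain
$$\frac nME|\zeta|^2=C_K(1-|\rho|^2)\Big(1-\frac{|\rho|^2}2\Big)+o(1),\qquad \frac nME\zeta^2=-\frac{C_K}2(1-|\rho|^2)\rho^2+o(1).$$
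These two moments determine the real covariance matrix, and they are those of $V$. ∎

## Appendix B. Proofs of Main Results

By Assumption 3, it suffices to prove the upper bounds under $P^*$.

### Proof of Theorem 4

The two main terms are Hermitian, so it is enough to treat $\tilde\Theta$. Write each factor in (2) as its mean plus a centered part, and sort the products by the number $r$ of centered factors. For a word $\mathbf j=(j_1,\dots,j_k)$, put $D_{\mathbf j}=D_{j_1}\cdots D_{j_k}$ and call $\prod_i\|D_{j_i}\|$ its weight. Words of length $k$ have total weight at most $\theta^k$.

*Terms with $r=0$.* These give (1), apart from the words of length above $L$ and the words whose letters sum to more than $J$. The first kind has total weight at most $C/n$.

A word of the second kind has at least two nonzero letters. There are $\binom{a-1}{i-1}$ sequences of $i$ nonzero letters with sum $a$. Each of the $i+1$ runs of zeros around them contributes at most $(1-\theta)^{-1}$. With $\varepsilon=CM_0^{-\beta}$, Lemma 1 bounds the total weight by
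$$C\sum_{a>J}2^{-a\beta}\sum_{i\ge2}\binom{a-1}{i-1}\varepsilon^i\le C\varepsilon^2\sum_{a>J}a\,e^{a\varepsilon}2^{-a\beta}.$$
For $M_0\ge C$ we have $e^\varepsilon\le2^{\beta/2}$, so this is at most
$$C\varepsilon^2(J+1)e^{(J+1)\varepsilon}2^{-J\beta}\le C\eta e^{C\eta}M^{-\beta}.\tag{4}$$

*Terms with $r=1$.* The average over $s$ turns the centered factor into its average $\Xi_j$ over all $N$ blocks. Without the restrictions on length and levels, these terms would sum to
$$A^{-1}\sum_{\mathbf j,\mathbf j'}D_{\mathbf j}\Big(\sum_{j=0}^J\Xi_j\Big)D_{\mathbf j'}=-f_M^{-1}(\hat f_M-f_M)f_M^{-1}.$$
For a given pair of words, the restrictions remove a subset of the levels $j$. By Lemma 2, the removed part has $L^q$ norm at most $C\sqrt{qM/n}$ times the product of the two weights.

Nothing is removed if both words contain only zeros and their total length is below $L$. All other pairs have total weight at most
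$$C\sum_k(k+1)k\,\theta^{k-1}M_0^{-\beta}+\sum_{k\ge L}(k+1)\theta^k\le C(M_0^{-\beta}+L/n).$$
Replacing $f_M^{-1}$ by $\Theta$ costs at most $CM^{-\beta}\sqrt{qM/n}$, by Lemmas 1 and 2. The error from these terms is therefore at most
$$C(M_0^{-\beta}+L/n)\sqrt{qM/n}.\tag{5}$$

*Terms with $r\ge2$.* Fix $k$, the shift $s$, the $r$ centered positions and the levels at the other positions. The remaining sum has the form in Lemma 3. Summing over the other levels contributes at most $\theta^{k-r}$.

Put $z_k=Ck\delta^{1/3}$ and use $\binom kr\le k^r/(r-1)!$. The contribution of $T_k$ is at most
$$C\sqrt{\frac{qkM}n}\sum_{r=2}^k\binom kr\theta^{k-r}\Big(\frac{(Ck\delta)^{r-1}}{(r-1)!}\Big)^{1/2}\le C\sqrt{\frac{qM}n}\,k^{3/2}\theta^k\sum_{i\ge1}\Big(\frac{z_k^i}{i!}\Big)^{3/2}.$$
The last sum is at most $(e^{z_k}-1)^{3/2}\le z_k^{3/2}e^{3z_k/2}$. For $\delta\le c$, summation over $k$ gives
$$C\sqrt{q\delta M/n}\,\sum_kk^3\theta^ke^{Ck\delta^{1/3}}\le C\sqrt{q\delta M/n}.\tag{6}$$

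Finally, $L/n\le\sqrt\delta$ and $1/n\le\sqrt{\delta M/n}$. So (4)–(6) prove the theorem. ∎

### Proofs of Theorems 5 and 1

Note that $M^{-\beta}=\sqrt{\lambda/\tau}\sqrt{M/n}$. Theorem 4 and Lemma 1 give, for all $u,v$,
$$\frac{\hat\Theta_{uv}-\Theta_{uv}}{\sqrt{\Theta_{uu}\Theta_{vv}}}=-\xi_{uv}+R'_{uv},\qquad \|R'_{uv}\|_q\le C\Big\{\sqrt q\,(\sqrt\delta+M_0^{-\beta})+\sqrt{\frac\lambda\tau}\,e^{C\eta}\Big\}\sqrt{\frac Mn}.\tag{7}$$
Under all three rules, $M_0\to\infty$ and $M_0\le M$ for large $n$.

- Under (R1), $\delta=O(\eta_n^{-1/\beta})\to0$ and $e^{C\eta}\le(\log\tau)^C=o(\sqrt\tau)$.
- Under (R2), $\delta\le c$ if $c_1$ is small, and $\eta\le c_1^{-\beta}$.
- Under (R3) with $p=o(n/\log n)$, we have $\delta\to0$ and $e^{C\eta}=n^{o(1)}$. In part (c), $\tau$ is at least a positive power of $n$.

Take $\lambda=1$. The braces in (7) are bounded in part (a) and tend to zero in parts (b) and (c). By Lemma 2, $\xi_{uv}=O_P(\sqrt{M/n})$. A Taylor expansion proves (a), and in the other two parts it gives
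$$\hat\rho_{uv}-\rho_{uv}=\zeta+o_P(\sqrt{M/n}).$$
The variable $\zeta$ is an average of $N\to\infty$ centered i.i.d. terms. By Lemma 2, each has $L^4$ norm at most $C\sqrt{M/\ell}$. Lyapunov's theorem and Lemma 4 yield (3).

Theorem 1 follows because $V\preceq(C_K/2)I_2$, with equality when $\rho_{uv}=0$, and $P(\chi_2^2/2>\log(1/\alpha))=\alpha$. ∎

### Proof of Theorem 2

Take $\lambda=\log m$. At most $3m$ remainders in (7) are involved, so their maximum has $L^q$ norm at most $(3m)^{1/q}$ times the bound there.

In case (G), take $q=2\lceil\log m\rceil$. Then $(3m)^{1/q}\le C$, $qLM\le n$ and $p+q=O(p_*)$. The estimates above for (R1) and (R2) therefore apply.

In case (NG), rule (R3) gives $\sqrt\delta+\eta=O(n^{-c})$, with $c$ depending only on $\epsilon$ and $\beta$. Take $q>3/c$, and apply the maximal bound to the remainder $R$ of Theorem 4. The additional bias $f_M^{-1}-\Theta$ is deterministic and of order $M^{-\beta}$.

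In both cases,
$$\max|R'_{uv}|=O_P\big(\sqrt{\lambda M/n}\big),$$
with $o_P$ in place of $O_P$ if $\tau\to\infty$.

Next let $e$ be a unit vector in $\mathbb R^2$. By Lemma 4, $\operatorname{Var}(e^\top\zeta)\le(1+o(1))C_KM/(2n)$. We claim that, uniformly over $\mathcal Q$ and $1\le a\le C\sqrt{\log n}$,
$$P^*\big(e^\top\zeta>a\sqrt{M/n}\big)\le\exp\{-(1-o(1))a^2/C_K\}+o(n^{-3}).$$

In case (G), $e^\top\zeta$ is a centered quadratic form in standard normal variables. Its matrix has operator norm $O(M/n)$, by Schur's test. Bernstein's inequality gives the claim, since $a\sqrt{M/n}\to0$.

In case (NG), multiply the block terms by $\sqrt{\ell/M}$, so that their $L^q$ norms are bounded, and truncate them at $N^{1/4}$. For large $q$, the probability that any term is changed is $O(N^{1-q/4})=o(n^{-3})$. The mean of the normalized sum changes by $o(1)$. Bernstein's inequality again gives the claim, since $aN^{-1/4}\to0$.

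A union bound over $\mathcal Q$ and a sufficiently fine fixed net of directions $e$ now gives
$$P^*\Big(\max_{\mathcal Q}|\zeta|^2\le(1+\gamma/2)C_K\lambda M/n\Big)\to1 .$$
The same argument shows that all the $\xi$'s involved are $O_P(\sqrt{\lambda M/n})$, uniformly. The quadratic term in the Taylor expansion of $\hat\rho_{uv}$ is thus $O_P(\lambda M/n)$, which is negligible. Both assertions follow. ∎

### Proof of Theorem 3

For positive definite $\Sigma_0,\Sigma_1$ and $F=\Sigma_1-\Sigma_0$, the symmetrized Kullback–Leibler divergence gives
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)\le\tfrac12\operatorname{tr}(\Sigma_0^{-1}F\Sigma_1^{-1}F)\le\tfrac12\|\Sigma_0^{-1}\|\|\Sigma_1^{-1}\|\|F\|_F^2.\tag{8}$$
Let $\lambda=1$ for part (a) and $\lambda=\log n$ for part (b). Let $\gamma>0$ and $\kappa\in(0,1/2]$ be small constants. The letters $J$ and $m$ are defined afresh in this proof. By appending independent white noise coordinates, we may assume $p\le n$.

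Define even filters with disjoint supports by
$$\phi_j(h)=\kappa\,2^{-j(1+\beta)}\cos(h\omega)\,1\{2^j\le|h|<2^{j+1}\}.$$
Their transfer functions $\hat\phi_j$ are real, and
$$\sum_h\phi_j(h)^2\le2\kappa^22^{-j(2\beta+1)},\qquad\hat\phi_j(\omega)=\kappa2^{-j\beta}\big\{1+O(2^{-j}/\sin\omega)\big\}.\tag{9}$$

**The case $\Lambda>1$.** Put $m=\lfloor p/4\rfloor$ and $d=p-2m$. Let $J$ be the smallest positive integer with
$$n^2J\,2^{-J(2\beta+1)}/d\le\gamma\lambda.\tag{10}$$
Then $J\asymp\log n$ and $2^{-J}\asymp\{\lambda d/(Jn^2)\}^{1/(2\beta+1)}$. Below, sums over $j$ run over $J/3\le j\le2J/3$.

*Construction.* Let $Z_t$ be standard Gaussian white noise in $\mathbb R^d$. The observed process is $(Y_t,Y_t',Z_t)$, where $Y_t,Y'_t\in\mathbb R^m$ are given by
$$Y_t=\sum_{j,h}\phi_j(h)U_j^\top Z_{t-h}+\varepsilon_t,\qquad Y'_t=\sum_{j,h}\phi_{J-j}(h)W_j^\top Z_{t-h}+\varepsilon'_t .$$
The coefficient matrices, the process $Z$ and the Gaussian noise $(\varepsilon,\varepsilon')$ are mutually independent.

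Under $\mathcal H_0$, all entries of the $d\times m$ matrices $U_j,W_j$ are independent $\mathcal N(0,1/d)$, and the noise is standard white noise. Under $\mathcal H_i$, for $1\le i\le m$, we make two changes:

- For every $j$, the $i$th column of $W_j$ equals that of $U_j$.
- We set $E\varepsilon_{i,t+h}\varepsilon'_{i,t}=-\chi(h)$, where $\chi=\sum_j\phi_j*\phi_{J-j}$.

For small $\kappa$, the spectral density of the noise is at least $I/2$.

*Membership of the class.* Since $m\le d$, all $\|U_j\|$ and $\|W_j\|$ are at most 3 with probability tending to one. On this event, the two matrix filters have norm at most $C\kappa(1+|h|)^{-1-\beta}$. Convolution preserves this decay, so
$$\|\Gamma(h)-1\{h=0\}I\|\le C\kappa(1+|h|)^{-1-\beta}.$$
Assumption 1 therefore holds for small $\kappa$. Given the matrices, the process is Gaussian, and its range of dependence is $O(2^J)=o(n/\log^2n)$. Hence it belongs to $\mathcal P_n$.

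*Separation.* The block of $\Theta$ belonging to $(Y,Y')$ is the inverse spectral density of the noise. So the pair $(Y_i,Y_i')$ has partial coherence $-\hat\chi$ under $\mathcal H_i$, and identically zero partial coherence under every other hypothesis. By (9) and the choice of $J$,
$$|\hat\chi(\omega)|\ge cJ2^{-J\beta}\ge c\Big(\frac\lambda n\cdot\frac{d\,J^{1+1/\beta}}n\Big)^{\beta/(2\beta+1)}\ge c\,s_n(\lambda).$$

*Divergence.* Reveal the whole of $Z$, and integrate out the coefficient matrices. Given $Z$, the $m$ pairs $(Y_{i,t},Y'_{i,t})_{1\le t\le n}$ are independent centered Gaussian vectors, with covariance matrices at least $I/2$.

The hypotheses $\mathcal H_i$ and $\mathcal H_0$ differ only in the cross-covariance matrix of pair $i$. The difference is
$$\Delta_{tt'}=\sum_{s,s'}\Big(\sum_j\phi_j(t-s)\phi_{J-j}(t'-s')\Big)\Big(\frac{Z_s^\top Z_{s'}}d-1\{s=s'\}\Big).$$
The noise correlation supplies the centering in the last factor. Thus $\Delta_{tt'}$ is an average of $d$ independent centered Gaussian quadratic forms. The filters have disjoint supports, so
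$$E\Delta_{tt'}^2\le\frac2d\sum_j\Big(\sum_h\phi_j(h)^2\Big)\Big(\sum_h\phi_{J-j}(h)^2\Big)\le\frac{8\kappa^4J\,2^{-J(2\beta+1)}}d .$$
Under $\mathcal H_0$ the conditional covariance is at least $I$. By (8) and (10), the laws $P_i$ of the data and $Z$ satisfy
$$\mathrm{KL}(P_i\|P_0)\le2E\|\Delta\|_F^2\le\gamma\lambda.\tag{11}$$

**The case $\Lambda\le1$.** Take $m=\lfloor p/2\rfloor$, set all coefficient matrices to zero, and put $\chi=\phi_J$. Here $J$ is the smallest positive integer with $n2^{-J(2\beta+1)}\le\gamma\lambda$. The processes belong to $\mathcal P_n$ as before. By (9), $|\hat\chi(\omega)|\ge c\,s_n(\lambda)$. By (8), the divergence is at most $2n\sum_h\phi_J(h)^2$, so (11) holds again.

**Conclusion.** For (a), relabel the first pair as $(1,2)$. By (11) and Pinsker's inequality, the two errors of any test between $P_0$ and $P_1$ sum to at least $1-\sqrt{\gamma/2}$.

For (b), a set $\hat E$ making neither kind of error contains exactly one of the $m$ candidate pairs, and so identifies $i$. We have $m\ge\sqrt n/5$. By (11) and Fano's inequality, the probability of identification, averaged over $i$, is at most
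$$\frac{\gamma\log n+\log2}{\log m}\le2\gamma+o(1).$$

Restricting the coefficient matrices to the event on which the process lies in $\mathcal P_n$ changes these probabilities by $o(1)$. Choosing $\gamma$ small proves both parts. ∎

### Proof of Theorem 6

With $N$ and $g$ as in Step 1 of Section 4, Assumption 3 holds throughout $\mathcal P_n$. Theorems 2 and 5 hold along arbitrary sequences of processes, and hence uniformly. Thus (i) implies (ii) and (iii) by Theorem 5. It implies (iv) by case (G) of Theorem 2, with $m=n^2$ and $M\asymp(n/\log n)^{1/(2\beta+1)}$.

If (i) fails, then $\Lambda\to\infty$ along a subsequence. An estimator as in (ii) has error $o_P(s_n(1))$ there, and thresholding it at $c\,s_n(1)/2$ contradicts Theorem 3(a). In the same way, (iv) contradicts Theorem 3(b).

For (iii), let $M/n^{1/(2\beta+1)}\to\infty$ so slowly that $\sqrt{M/n}=o(s_n(1))$ along the subsequence. Then (3) again contradicts Theorem 3(a). ∎
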